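# A shifted hyperbolic penalty algorithm with a measured shift for continuous constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for augmented Lagrangian methods in global optimization assume that every subproblem is solved globally to a prescribed accuracy. A solver that only samples continuous functions cannot guarantee this. In this article the shift of the hyperbolic penalty is reversed in sign and measured from constraint values along an exploration sequence, whose covering radius has a known bound tending to zero. The subproblem solver is arbitrary. For every feasible problem with continuous inequality and equality constraints and a continuous objective on a box, each accumulation point is proved to be a feasible Δ-global minimizer. Here Δ is the jump of the optimal value under vanishing uniform perturbations of the constraints. The jump is zero for a residual set of problems, and also under a topological degree condition. No modulus of continuity has to be known, and the feasible set may have measure zero. The bound is optimal at every problem: no asymptotically feasible black-box method has a smaller worst-case limiting error on arbitrarily close problems. An example shows that the ε-optimality theorem published for the original shift fails as stated.

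**Keywords:** global optimization; augmented Lagrangian; shifted hyperbolic penalty; black-box equality constraints; stability

## 1. Introduction

This article is concerned with the global solution, from function values alone, of the problem

$$
\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0, \tag{1}
$$

where $\Omega$ is a box, scaled to be $[0,1]^n$, and $f:\Omega\to\mathbb R$, $g:\Omega\to\mathbb R^p$ and $h:\Omega\to\mathbb R^q$ are continuous. Either $p$ or $q$ may be zero. With $c=(g,h,-h)$, the constraints become the $m=p+2q$ inequalities $c(x)\le0$.

Rocha, Costa, and Fernandes (2016) proposed a shifted hyperbolic augmented Lagrangian for inequality constraints. Their Theorems 2.6 and 2.7 state that all accumulation points of the iterates are feasible and $\varepsilon$-globally optimal. Each iterate is required to satisfy

$$
\phi^k(x^{(k)})\le\phi^k(x)+\varepsilon^{(k)}\quad\text{for all }x\in\Omega, \tag{2}
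$$

where $\phi^k$ is the current augmented Lagrangian and $\varepsilon^{(k)}\to\varepsilon$. The analysis follows Birgin, Floudas, and Martínez (2010). That theory has been extended to infeasible problems (Birgin, Martínez, and Prudente 2014), abstract augmented Lagrangians (Dolgopolik 2024) and growing multiplier safeguards (Birgin, De Marchi, and Mehlitz 2026, Theorems 3.3 and 3.5). Global optimality is derived in these works from a condition like (2).

In practice the subproblems are often given to a metaheuristic, such as a fish swarm. Convergence of the swarm on a fixed subproblem is studied in Rocha, Costa, and Fernandes (2017). However, finitely many values of a continuous function never certify (2) (see Stephens and Baritompa 1998).

Guarantees that avoid (2) use other information. Random search theory needs nearly optimal feasible sets of positive measure (Solis and Wets 1981; Regis 2010), which excludes typical equality constraints. Covering methods need Lipschitz functions or gradients (Strongin and Sergeyev 2000; Vinod, Israel, and Topcu 2020; Sabug, Ruiz, and Fagiano 2022).

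In the present study, violations are penalized only beyond a threshold, which is computed from the differences between constraint values at neighbouring exploration points. One exploration point is added per iteration. Let $\Delta\ge0$ be the limiting increase of the optimal value under uniformly small perturbations of $g$ and $h$ that keep the problem feasible. The problem is called *stable* if $\Delta=0$. For feasible continuous problems, the following is proved.

- Without (2), every accumulation point is feasible and $\Delta$-globally optimal, with explicit bounds on the iterates (Theorems 2.4 and 2.6). Stable problems are therefore solved exactly, and they form a residual set (Proposition 2.7).
- If the solver does satisfy (2), every accumulation point is also $\varepsilon$-globally optimal. This is the conclusion claimed in 2016, which can fail for the original algorithm (Section 4).
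- Among black-box methods that are asymptotically feasible on all such problems, the least possible worst-case limiting error near any given problem is exactly $\Delta$. The proposed algorithm attains it at all problems simultaneously (Theorem 3.2).
- Methods of this class that ignore the sign of an equality constraint can be driven to the worst feasible point by an arbitrarily small perturbation (Theorem 3.3).

Several ingredients have a history. Vanishing feasibility tolerances are common in evolutionary computation (Takahama and Sakai 2010), and Lipschitz constants are routinely estimated from samples (Strongin and Sergeyev 2000). Approximating zeros of continuous maps through interpolants is the basis of simplicial methods (Allgower and Georg 1980). Stability of optimal values belongs to parametric optimization (Bank et al. 1982), and perturbation-resistant zeros are studied by Franek and Krčál (2015). These ideas suggest solving an interpolated problem globally at each iteration. The algorithm below builds no such problem and needs only one measured number. For $q=0$ the stable case is essentially covered by random search theory, so the gain in the convergence theorem lies in the equality constraints.

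Section 2 contains the algorithm and its convergence analysis, and Section 3 the lower bounds. Examples are given in Section 4 and conclusions in Section 5.

## 2. Shifted hyperbolic penalty algorithm with a measured shift

Throughout, $\|\cdot\|$ is the maximum norm for vectors and the corresponding uniform norm for functions, and $y_+=\max\{y,0\}$. A *constraint map* is a continuous map of the form $(g,h,-h)$. Define

$$
v(x)=\max\{0,c_1(x),\dots,c_m(x)\},\qquad \pi(x)=(\min\{g(x),0\},0,0),
$$

with the minimum taken componentwise. Then $v$ is the constraint violation, $\pi(x)\le0$ and $\|c(x)-\pi(x)\|=v(x)$.

The penalty of Rocha, Costa, and Fernandes (2016), a shifted form of that of Xavier (2001), is

$$
P_s(y;\delta,\tau,\mu)=\tau y+\delta+\sqrt{(\tau y+\delta)^2+\tau^2\mu^2},\qquad \tau,\mu>0,
$$

and the subproblem is the minimization over $\Omega$ of

$$
\phi(x)=f(x)+\sum_{i=1}^m P_s(c_i(x);\delta_i,\tau,\mu). \tag{3}
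$$

In that article $\delta_i\ge0$, which tightens the constraints. Here $\delta_i=-\tau s$ for a threshold $s\ge0$, so the shift is no longer a multiplier estimate.

**Properties.** Let $\rho=\tau\mu$.

**P1:** For all real $y$ and $\delta$, $\;2(\tau y+\delta)_+\le P_s(y;\delta,\tau,\mu)\le2(\tau y+\delta)_++\rho$.

**P2:** If $\delta_i=-\tau s$ for all $i$, then $\phi(x)\ge f(x)+2\tau(v(x)-s)_+$ on $\Omega$.

**P3:** If in addition $v(x)\le s$, then $\phi(x)\le f(x)+m\rho$.

P1 follows from $|a|\le\sqrt{a^2+\rho^2}\le|a|+\rho$. Summing it over the constraints gives P2 and P3.

### 2.1 Measured-shift algorithm

Let $u^{(1)},u^{(2)},\dots\in\Omega$ be exploration points, let $U_k=\{u^{(1)},\dots,u^{(k)}\}$, and let $r_k>0$ be a bound on the covering radius of $U_k$ (Assumption A 2.2 below). The observed oscillation and the threshold are

$$
o_k=\max\{\|c(u)-c(u')\|:\ u,u'\in U_k,\ \|u-u'\|<2r_k\},
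$$

$$
s_k=\max\Big\{o_k,\ \min_{u\in U_k}v(u),\ \beta_k\Big\}. \tag{4}
$$

The prescribed term $\beta_k$ is optional and may be zero.

**Algorithm 1** Measured-shift hyperbolic penalty algorithm

**Require:** $\tau>0$; $\gamma>1$; $\{u^{(k)}\}$ and $\{r_k\}$; sequences $\rho_k>0$, $\eta_k>0$ and $\beta_k\ge0$ tending to zero.

For $k=1,2,\dots$:

1. Evaluate $f$ and $c$ at $u^{(k)}$, store the values, and compute $s_k$ by (4).
2. Let $\phi$ be the function (3) with $\delta_i=-\tau s_k$ and $\mu=\rho_k/\tau$.
3. Apply any solver to $\phi$ on $\Omega$ for finitely many evaluations, possibly none. Let $x$ minimize $\phi$ over the solver's points together with $U_k$.
4. If $v(x)>s_k+\eta_k$, replace $\tau$ by $\gamma\tau$ and return to Step 2.
5. Set $x^{(k)}=x$ and $\phi^k=\phi$.

Step 3 may use the two-swarm solver of the 2016 article with a fixed budget. The algorithm does not use the optimal value, and it need not be told which inequalities come in pairs.

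### 2.2 Convergence to a global minimizer

The analysis rests on two assumptions.

**Assumption A 2.1** The functions $f$, $g$ and $h$ are continuous on $\Omega$.

**Assumption A 2.2** $r_k\to0$, and there is $k_0$ such that, for $k\ge k_0$, every point of $\Omega$ is at distance less than $r_k$ from $U_k$.

**Remark 1** Assumption A 2.2 does not involve the problem and can always be arranged. If the dyadic grids are listed in order of refinement, without repetition, it holds with $r_k=2k^{-1/n}$ and $k_0=1$.

For independent uniform points it holds almost surely with $r_k=2a_k$, where $a_k=(3\log(k+1)/k)^{1/n}$. Indeed, for large $k$ divide $\Omega$ into $N^n$ equal cubes, with $N=\lfloor1/a_k\rfloor$. Their side is less than $r_k$. Some cube misses $U_k$ with probability at most $N^ne^{-k/N^n}\le k(k+1)^{-3}$, and the Borel–Cantelli lemma applies.

Let $\mathcal P$ be the set of continuous problems $P=(f,c)$ with nonempty feasible set $F(P)$, for fixed $n$, $p$ and $q$. It carries the distance $\max\{\|f-f'\|,\|c-c'\|\}$. Write $f^*(P)$ and $M(P)$ for the minimum and the maximum of $f$ on $F(P)$, and set

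$$
W(t)=\sup\{f^*(f,c'):\ (f,c')\in\mathcal P,\ \|c'-c\|\le t\},
$$

$$
\bar f(P)=\lim_{t\downarrow0}W(t),\qquad \Delta(P)=\bar f(P)-f^*(P). \tag{5}
$$

The function $W$ is finite and nondecreasing, with $W(0)=f^*(P)$. Since $c'$ is a constraint map, equalities remain equalities under perturbation.

**LEMMA 2.3** *The space $\mathcal P$ is complete. On it, $f^*$ is lower semicontinuous, while $M$ and $\Delta$ are upper semicontinuous. Moreover, $\Delta(P)=0$ if and only if $f^*$ is continuous at $P$.*

*Proof* Suppose that $P_j\in\mathcal P$ converge uniformly to $P$ and that $x_j\in F(P_j)$. The sequence $\{x_j\}$ has accumulation points, and all of them are feasible for $P$. Thus $\mathcal P$ is closed in a Banach space. Taking $x_j$ to be minimizers, or maximizers, gives the claims on $f^*$ and $M$.

Since $|f^*(f',c')-f^*(f,c')|\le\|f'-f\|$, the supremum of $f^*$ over the closed ball of radius $t$ about $P$ lies between $W(t)$ and $W(t)+t$. Hence $\bar f$ is the upper semicontinuous envelope of $f^*$, and the remaining claims follow. ∎

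Let $\omega_c(r)=\max\{\|c(x)-c(y)\|:\ x,y\in\Omega,\ \|x-y\|\le r\}$, and define $\omega_f$ likewise. Both tend to zero with $r$. They enter the bounds but are unknown to the algorithm. Feasibility is treated first.

**THEOREM 2.4** *Under Assumptions A 2.1 and A 2.2, every iteration of Algorithm 1 is finite and, for $k\ge k_0$,*

$$
v(x^{(k)})\le\min_\Omega v+\omega_c(2r_k)+\beta_k+\eta_k. \tag{6}
$$

*Thus every accumulation point minimizes $v$ on $\Omega$, and is feasible if problem (1) is feasible.*

*Proof* By (4), some $u\in U_k$ has $v(u)\le s_k$. The point $x$ of Step 3 satisfies $\phi(x)\le\phi(u)$, so P2 and P3 give

$$
2\tau(v(x)-s_k)_+\le\max_\Omega f-\min_\Omega f+m\rho_k .
$$

Step 4 therefore accepts $x$ after finitely many increases of $\tau$.

Next, $o_k\le\omega_c(2r_k)$. A minimizer of $v$ lies within $r_k$ of $U_k$, so $\min_{U_k}v\le\min_\Omega v+\omega_c(r_k)$. Inserting these bounds in $v(x^{(k)})\le s_k+\eta_k$ gives (6). ∎

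The exploration points may miss a narrow dip of the constraints, so $s_k$ may be far smaller than $\omega_c(r_k)$. The next lemma shows that $s_k$ is nevertheless large enough.

**LEMMA 2.5** *Let $P\in\mathcal P$, let Assumption A 2.2 hold and let $k\ge k_0$. There is $u\in U_k$ such that*

$$
v(u)\le s_k\qquad\text{and}\qquad f(u)\le W(\omega_c(r_k))+\omega_f(r_k).
$$

*Proof* Put $t=\omega_c(r_k)$ and define

$$
\lambda_u(x)=\frac{(r_k-\|x-u\|)_+}{\sum_{u'\in U_k}(r_k-\|x-u'\|)_+},\qquad \tilde c(x)=\sum_{u\in U_k}\lambda_u(x)\,c(u).
$$

The denominator is positive by Assumption A 2.2, so $\tilde c$ is a constraint map. The vector $\tilde c(x)$ is a convex combination of values of $c$ at points within $r_k$ of $x$. Hence $\|\tilde c-c\|\le t$. Either (a) the problem $(f,\tilde c)$ is feasible, or (b) it is not.

In case (a), let $\tilde x$ be a global minimizer of $(f,\tilde c)$, so that $f(\tilde x)\le W(t)$. Choose $u$ with $\lambda_u(\tilde x)>0$. Every $u'$ with $\lambda_{u'}(\tilde x)>0$ satisfies $\|u-u'\|<2r_k$. Therefore

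$$
\|c(u)-\tilde c(\tilde x)\|\le\sum_{u'}\lambda_{u'}(\tilde x)\|c(u)-c(u')\|\le o_k .
$$

Since $\tilde c(\tilde x)\le0$, it follows that $v(u)\le o_k\le s_k$. Also $f(u)\le f(\tilde x)+\omega_f(r_k)$.

In case (b), let $u$ minimize $v$ on $U_k$. Then $v(u)\le s_k$ by (4). Moreover $v(u)\le t$, because some point of $U_k$ is within $r_k$ of $F(P)$. For $a>0$ set $\psi(x)=(1-\|x-u\|/a)_+$ and

$$
c'(x)=(1-\psi(x))\,\tilde c(x)+\psi(x)\big(c(x)+\pi(u)-c(u)\big).
$$

This is a constraint map, and $\|c'(x)-c(x)\|\le(1-\psi(x))t+\psi(x)v(u)\le t$. The point $u$ is feasible for $c'$, since $c'(u)=\pi(u)$. No point at distance $a$ or more from $u$ is feasible, since $c'=\tilde c$ there. Consequently

$$
W(t)\ge f^*(f,c')\ge f(u)-\omega_f(a).
$$

Letting $a\downarrow0$ gives $f(u)\le W(t)$. ∎

The main convergence result can now be stated.

**THEOREM 2.6** *Let problem (1) be feasible and let Assumptions A 2.1 and A 2.2 hold. For any solver in Step 3 and all $k\ge k_0$,*

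$$
f(x^{(k)})\le W(\omega_c(r_k))+\omega_f(r_k)+m\rho_k. \tag{7}
$$

*Every accumulation point $x^*$ of $\{x^{(k)}\}$ is feasible and satisfies*

$$
f(x^*)\le f^*(P)+\Delta(P). \tag{8}
$$

*Furthermore:*

*(i) if $P$ is stable, $x^*$ is a global minimizer;*

*(ii) if $\omega_c(r_k)\le\beta_k$ for all large $k$, $x^*$ is a global minimizer;*

*(iii) if (2) holds for all large $k$ and $\limsup_k\varepsilon^{(k)}\le\varepsilon$, then $f(x^*)\le f^*(P)+\min\{\varepsilon,\Delta(P)\}$.*

*Proof* For every $u\in U_k$ with $v(u)\le s_k$, P2, Step 3 and P3 give

$$
f(x^{(k)})\le\phi^k(x^{(k)})\le\phi^k(u)\le f(u)+m\rho_k. \tag{9}
$$

Taking the point of Lemma 2.5 yields (7). The upper limit of the right-hand side of (7) is at most $\bar f(P)$, and $x^*$ is feasible by Theorem 2.4. This proves (8) and (i).

Let $z$ be a global minimizer. For (ii), take $u\in U_k$ within $r_k$ of $z$. For large $k$, $v(u)\le\omega_c(r_k)\le\beta_k\le s_k$, and (9) gives $f(x^{(k)})\le f(z)+\omega_f(r_k)+m\rho_k$.

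For (iii), P2, condition (2) at $z$ and P3 give $f(x^{(k)})\le f(z)+m\rho_k+\varepsilon^{(k)}$. Passing to the limit, and using (8) for (iii), completes the proof. ∎

**Remark 2** Part (ii) is the familiar argument for slowly vanishing tolerances. With the points of Remark 1 and $\beta_k=1/\log(k+1)$, it covers all Hölder continuous constraints, whatever the exponent and constant. Part (i) places no restriction on $\omega_c$.

### 2.3 Stable problems

Stability is generic, and it can be verified without derivatives.

**PROPOSITION 2.7**

*(a) The stable problems form a dense $G_\delta$ subset of $\mathcal P$.*

*(b) Let $z$ be a global minimizer of $P\in\mathcal P$. Suppose that every neighbourhood of $z$ contains the image of a continuous map $\sigma:[-1,1]^q\to\Omega$ such that $g\circ\sigma<0$, $h\circ\sigma$ has no zero on the boundary of the cube, and*

$$
\deg(h\circ\sigma,(-1,1)^q,0)\ne0 .
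$$

*Then $P$ is stable. For $q=0$, the hypothesis means that $z$ is a limit of points with $g<0$.*

*Proof* Part (a) is the classical generic continuity of a semicontinuous function. For $a>0$ the set $\{\Delta\ge a\}$ is closed by Lemma 2.3. If it contained an open ball, (5) would produce a sequence in that ball along which $f^*$ increases by at least $a/2$ at each step. This is impossible, because $|f^*(f,c)|\le\|f\|$. The set is thus nowhere dense, and Baire's theorem applies.

For (b), fix a neighbourhood and its map $\sigma$. If $\|c'-c\|$ is small enough, then $g'\circ\sigma<0$, and the linear homotopy from $h\circ\sigma$ to $h'\circ\sigma$ has no zero on the boundary. The Brouwer degree is constant along such a homotopy, and a map of nonzero degree has a zero (Deimling 1985, Chapter 1). So $c'$ has a feasible point in the neighbourhood. For $q=0$ only the strict inequality is needed. Shrinking the neighbourhood gives $\bar f(P)\le f(z)$. ∎

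For a single equality and no inequalities, it suffices in (b) that $h$ take both signs in every neighbourhood of $z$.

## 3. Optimality among black-box methods

A *black-box method* is a measurable procedure, possibly depending on a random seed, whose only information on the problem consists of values of $f$ and $c$. In each iteration it evaluates finitely many adaptively chosen points of $\Omega$ and returns a point $x^{(k)}\in\Omega$. No bound on their number is imposed. The method is *asymptotically feasible* if $v(x^{(k)})\to0$ in probability for every problem in $\mathcal P$.

Its limiting error at $P$, and its worst-case limiting error near $P$, are

$$
\operatorname{err}(P)=\mathbb E\Big[\limsup_{k}f(x^{(k)})\Big]-f^*(P),
$$

$$
\operatorname{Err}(P)=\lim_{t\downarrow0}\ \sup\{\operatorname{err}(P'):\ P'\in\mathcal P\text{ within distance }t\text{ of }P\}.
$$

Nearby problems are included, as in local minimax theory (Zhu et al. 2016), because a method can be tailored to any single problem.

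The lower bounds alter the data where the method has not looked. This device is classical (Stephens and Baritompa 1998), and here it is applied infinitely many times.

**LEMMA 3.1** *Consider an asymptotically feasible black-box method.*

*(a) Let $d\ge1$ and $Q_d\in\mathcal P$, and let an infinite sequence of pairwise disjoint Borel subsets of $\Omega$ be given. There are $k_d\ge d$ and a member $A_d$ of the sequence with the following property. With probability at least $1-2^{-d}$, the run on $Q_d$ evaluates no point of $A_d$ in its first $k_d$ iterations and*

$$
\operatorname{dist}(x^{(k_d)},F(Q_d))\le1/d. \tag{10}
$$

*(b) Suppose that such $Q_d$, $k_d$ and $A_d$ are given for every $d$. Suppose also that, for every $d$, a problem $P'\in\mathcal P$ supplies the method with the same values as $Q_d$ outside $A_d$. Then, almost surely, the run on $P'$ satisfies (10) for all large $d$.*

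*Proof* (a) By compactness, the violation of $Q_d$ is bounded away from zero at distance $1/d$ or more from $F(Q_d)$. Hence (10) fails with probability at most $2^{-d-1}$ for some $k_d\ge d$. The finitely many points evaluated up to that iteration meet only finitely many of the disjoint sets. By dominated convergence, the probability of meeting the $j$th set tends to zero with $j$. Choose a set for which it is at most $2^{-d-1}$.

(b) Use the same seed in all runs. On the event in (a), induction on the evaluations shows that the runs on $Q_d$ and $P'$ agree through iteration $k_d$. By the Borel–Cantelli lemma, almost surely all but finitely many of these events occur. ∎

### 3.1 Arbitrary black-box methods

**THEOREM 3.2** *Consider an asymptotically feasible black-box method, a problem $P=(f,c)\in\mathcal P$ and $a>0$. There is $(f,c')\in\mathcal P$ with $\|c'-c\|\le a$ on which, almost surely, the iterates have an accumulation point $x^*$ with*

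$$
f(x^*)\ge f^*(f,c')+\Delta(P)-a. \tag{11}
$$

*Hence $\operatorname{Err}(P)\ge\Delta(P)$. Algorithm 1, with any black-box solver and with Assumption A 2.2 holding almost surely, has $\operatorname{Err}(P)=\Delta(P)$ for every $P\in\mathcal P$.*

*Proof* If $\Delta(P)\le a$, take $c'=c$. Along a subsequence $v(x^{(k)})\to0$ almost surely, so some accumulation point is feasible and satisfies (11).

Let $\Delta(P)>a$. By (5), there is a constraint map $c^0$ with nonempty feasible set $F_0$ such that

$$
\|c^0-c\|\le a/3,\qquad \min_{F_0}f\ge\bar f(P)-a/2>f^*(P).
$$

A global minimizer $z$ of $P$ is infeasible for $c^0$, with violation $b\in(0,a/3]$. Put $y=c^0(z)$, and let $\pi_0\le0$ be the vector $\pi(z)$ formed from $c^0$. Then $\|y-\pi_0\|=b$, and the vector $\pi_0+\lambda(y-\pi_0)$ has violation $\lambda b$ for $\lambda\ge0$. Define

$$
y_d=\pi_0+2^{1-d}(y-\pi_0),\qquad d\ge1 .
$$

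Choose a relatively open neighbourhood $B$ of $z$ on which $\|c^0(x)-y\|\le b/2$ and $f(x)\le f^*(P)+a/2$. All cubes below have nonempty interior. Take a closed cube $D_1\subset B$ and a continuous $\psi_1:\Omega\to[0,1]$ equal to one on $D_1$ and to zero outside $B$. Set $c^1=(1-\psi_1)c^0+\psi_1y$. Both $c^0$ and $c^1$ have violation at least $b/2$ on $B$. Thus $c^1$ has feasible set $F_0$, equals $y_1$ on $D_1$, and satisfies $\|c^1-c^0\|\le b/2$.

Suppose that $c^d$ has feasible set $F_0$ and equals $y_d$ on a closed cube $D_d$. Apply Lemma 3.1(a) to $Q_d=(f,c^d)$ and a sequence of disjoint open cubes in $D_d$. Take a closed cube $D_{d+1}\subset A_d$ and a continuous $\psi_{d+1}:\Omega\to[0,1]$ equal to one on $D_{d+1}$ and to zero outside $A_d$. Set

$$
c^{d+1}=c^d+\psi_{d+1}\,(y_{d+1}-y_d).
$$

On $A_d$ its values lie on the segment from $y_d$ to $y_{d+1}$, where the violation is positive. So $c^{d+1}$ has feasible set $F_0$ and equals $y_{d+1}$ on $D_{d+1}$.

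Since $\|c^{d+1}-c^d\|=2^{-d}b$, these maps converge uniformly to a constraint map $c'$, and $\|c'-c\|\le a/3+b/2+b\le a$. On the nonempty set $\bigcap_dD_d\subset B$ one has $c'=\pi_0$. Therefore $(f,c')\in\mathcal P$ and $f^*(f,c')\le f^*(P)+a/2$.

The sets $A_d$ are nested, so $c'=c^d$ outside $A_d$. By Lemma 3.1(b), the run on $(f,c')$ almost surely has an accumulation point $x^*\in F_0$. Then $f(x^*)\ge\bar f(P)-a/2$, which gives (11). As $a$ is arbitrary, $\operatorname{Err}(P)\ge\Delta(P)$.

Finally, Algorithm 1 is asymptotically feasible by Theorem 2.4, and $\operatorname{err}\le\Delta$ on $\mathcal P$ by Theorem 2.6. The upper semicontinuity of $\Delta$ gives $\operatorname{Err}\le\Delta$. ∎

Thus a problem is stable exactly when some asymptotically feasible black-box method has $\operatorname{Err}(P)=0$, and Algorithm 1 is then such a method.

### 3.2 Methods that ignore the sign of an equality constraint

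Let $q\ge1$. A black-box method is called *sign-blind* if it uses only the values of $f$, $g$, $|h_1|$, $h_2,\dots,h_q$. This includes penalty, filter and tolerance methods that see the equalities only through $|h_i|$ or $h_i^2$, however their parameters are adapted. It does not include multiplier methods, or Algorithm 1, where a change of sign between neighbouring points contributes to $o_k$.

**THEOREM 3.3** *Consider an asymptotically feasible sign-blind method, a problem $P=(f,c)\in\mathcal P$, any point $w\in F(P)$ and $a>0$. There is $(f,c')\in\mathcal P$ with $\|c'-c\|\le a$ on which $w$ is almost surely an accumulation point of the iterates. In particular, if $P$ is stable, then*

$$
\operatorname{Err}(P)\ge M(P)-f^*(P).
$$

*Proof* Put $\chi(x)=\|x-w\|\le1$, $t_d=2^{-d-1}a$ and $H_1=h_1$. Suppose that $H_d$ is continuous and $H_d(w)=0$. Let $Q_d$ be obtained from $P$ by replacing $h_1$ with

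$$
\hat H_d=\max\{|H_d|,\ t_d\chi\}.
$$

Then $F(Q_d)=\{w\}$. Take disjoint nonempty open intervals $I_1,I_2,\dots$ in $(-t_d,t_d)$, and apply Lemma 3.1(a) to the sets $\{x\ne w:H_d(x)/\chi(x)\in I_j\}$. Let the selected set $A_d$ correspond to the interval $(\alpha,\alpha')$.

Let $\Theta_d:\mathbb R\to\mathbb R$ be the continuous function that is the identity outside $(-t_d,t_d)$, equals $-t_d$ on $[-t_d,\alpha]$, equals $t_d$ on $[\alpha',t_d]$ and is affine on $[\alpha,\alpha']$. Define

$$
H_{d+1}(x)=\chi(x)\,\Theta_d\big(H_d(x)/\chi(x)\big)\quad(x\ne w),\qquad H_{d+1}(w)=0 .
$$

Then $|H_{d+1}-H_d|\le2t_d\chi$, which also shows continuity at $w$. The functions $H_d$ therefore converge uniformly to a continuous $H$ with $H(w)=0$ and $\|H-h_1\|\le\sum_d2t_d=a$. Let $c'$ be obtained from $c$ by replacing $h_1$ with $H$.

For $x\notin A_d$ one has $|H_{d+1}(x)|=\hat H_d(x)\ge t_d\chi(x)$. Since $t_d$ decreases, later steps leave the value at $x$ unchanged. Hence $|H|=\hat H_d$ outside $A_d$, and there the method receives the same values from $(f,c')$ as from $Q_d$. Lemma 3.1(b) gives $x^{(k_d)}\to w$ almost surely.

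If $w$ maximizes $f$ on $F(P)$, it follows that $\operatorname{err}(f,c')\ge M(P)-W(a)$. Letting $a\downarrow0$ proves the last claim. ∎

When the sample points and the penalty schedule are fixed in advance, the same behaviour is generic.

**PROPOSITION 3.4** *Let $q\ge1$ and let $\{u^{(k)}\}$ be a fixed dense sequence in $\Omega$. Let $\Psi_k:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Psi_k(0)=0$ and $\Psi_k(t)\to\infty$ as $k\to\infty$ for each $t>0$. If $x^{(k)}$ minimizes $f+\Psi_k(v)$ on $U_k$, then $\limsup_kf(x^{(k)})\ge M(P)$ for a residual set of $P\in\mathcal P$.*

*Proof* Let $O_j$ consist of the problems for which, for some $k\ge j$, the function $f+\Psi_k(v)$ has a unique minimizer $u$ on $U_k$ and $f(u)>M(P)-1/j$. This set is open, because $M$ is upper semicontinuous. The conclusion holds on $\bigcap_jO_j$, so it remains to show that $O_j$ is dense.

Given $P$, let $a>0$ be so small that $M(f,c')<M(P)+1/(2j)$ whenever $(f,c')\in\mathcal P$ and $\|c'-c\|\le a$. Choose an exploration point $u$ with $v(u)\le a$ and $f(u)>M(P)-1/(2j)$. Choose $k\ge j$ with $u\in U_k$ and $\Psi_k(a)>\max_\Omega f-\min_\Omega f$.

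Using bumps with disjoint supports, change $c$ by at most $a$ so that $u$ becomes feasible and $|h_1|\ge a$ at all other points of $U_k$. Then $u$ is the unique minimizer, and the new problem lies in $O_j$. ∎

By Propositions 2.7 and 3.4, on a residual set of problems Algorithm 1 approaches the best feasible value, while such a rule repeatedly does asymptotically no better than the worst one.

## 4. Examples

**The original shift**

Algorithm 1 of Rocha, Costa, and Fernandes (2016) accepts any iterate satisfying (2) and updates

$$
\delta^{(k+1)}=\max\big\{0,\min\{\delta^{(k)}+\tau^{(k)}g(x^{(k)}),\delta_{\max}\}\big\}.
$$

There, $\tau^{(k)}$ is nondecreasing, $\tau^{(k)}\mu^{(k)}$ is nonincreasing and $\varepsilon^{(k)}\ge\varepsilon>0$. With the optimal value supplied as its target, the algorithm stops only at a feasible $\varepsilon$-global minimizer.

Let $b=2\delta_{\max}>\varepsilon$, and choose $\tau^{(1)}\ge\max\{1,\delta_{\max}\}$ and $\tau^{(1)}\mu^{(1)}\le\varepsilon/2$. On the box $[0,3]$ take

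$$
f(x)=b\min\{x,1\},\qquad g(x)=\min\{x,2-x\}.
$$

The feasible set is $\{0\}\cup[2,3]$ and the optimal value is zero. By P1, $\phi^k\ge2\delta^{(k)}$ on $[0,1]$, and $\phi^k\ge b\ge2\delta^{(k)}$ on $[1,3]$. So every point with $\phi^k\le2\delta^{(k)}+\varepsilon$ satisfies (2). Put $a=\varepsilon/(2b+4)<1$.

- If $\delta^{(k)}<\delta_{\max}$, take $x^{(k)}=a/\tau^{(k)}$. Then $\phi^k(x^{(k)})\le ba+2(a+\delta^{(k)})+\varepsilon/2=2\delta^{(k)}+\varepsilon$, and $\delta^{(k+1)}=\min\{\delta^{(k)}+a,\delta_{\max}\}$.
- If $\delta^{(k)}=\delta_{\max}$, take $x^{(k)}=3$. Then $\phi^k(3)\le b+\varepsilon/2\le2\delta^{(k)}+\varepsilon$, and $\delta^{(k+1)}=0$.

Iterates of the first kind are infeasible and those of the second kind have value $b>\varepsilon$, so the run never stops. The second kind recurs infinitely often, and $3$ is an accumulation point with error $2\delta_{\max}$.

Theorem 2.7 of that article therefore does not hold as stated. In the case of unbounded penalty parameters, its proof takes the limiting shift of an inactive constraint to be zero, whereas here the shift in force at $x=3$ is $\delta_{\max}$. The example does not affect the theorems for the quadratic augmented Lagrangian cited in Section 1. Algorithm 1 solves this problem with the choices of Remark 2.

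**Equality constraints with an arbitrary modulus**

Let $p=0$ and $1\le q<n$, and write $x=(x',x'')$ with $x''\in[0,1]^q$. Consider any continuous objective and

$$
h(x)=\Lambda(x''-\Phi(x')),
$$

where $\Phi:[0,1]^{n-q}\to(0,1)^q$ and $\Lambda:\mathbb R^q\to\mathbb R^q$ are continuous, $\Lambda(0)=0$ and $y^T\Lambda(y)>0$ for $y\ne0$. The feasible set is the graph of $\Phi$ and has measure zero. The moduli of $\Phi$ and $\Lambda$ may tend to zero arbitrarily slowly.

At a global minimizer $z$, take $\sigma(y)=(z',z''+ay)$ with $a>0$ small. The linear homotopy from $h\circ\sigma$ to the identity has no zero on the boundary of the cube, so the degree is one. By Proposition 2.7 and Theorem 2.6, one choice of parameters in Algorithm 1 solves all these problems.

The family contains the linear problem of minimizing $x_1$ on $[0,1]^2$ subject to $x_2=1/2$. There Algorithm 1 has $\operatorname{Err}=0$, whereas every asymptotically feasible sign-blind method has $\operatorname{Err}\ge1$.

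## 5. Conclusions

A shift of the hyperbolic penalty that is measured from neighbouring constraint values removes the need for global subproblem solutions on every stable continuous problem. On any feasible continuous problem, the limiting error is at most the jump of the optimal value. No asymptotically feasible black-box method improves on this bound throughout a neighbourhood of any problem. When the subproblems are solved to accuracy $\varepsilon$, the error is also at most $\varepsilon$.

The bounds involve unknown moduli and do not provide a stopping test. The covering radius decreases only like $k^{-1/n}$, so practical speed will depend on the solver used in Step 3. No numerical experiments were carried out, and testing the measured shift with swarm solvers is left for future work.
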